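# Quadratic Versus Global Rates of Fixed-Step Methods: A Sharp Threshold at the Optimized Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A momentum method has two linear rates of interest: its rate on strongly convex quadratics, and its global worst-case rate on all smooth strongly convex functions. Kim and Fessler tuned two coefficients of the optimized gradient method for quadratics. Their method, OGM-$q$, has rate $\rho_q\approx1-\sqrt{2q}$, where $q$ is the inverse condition number. This paper optimizes the quadratic rate over all fixed-step methods, with arbitrary memory and time-varying coefficients, subject to a global rate $\rho_q^\tau$. We show that $\tau=2/3$ is a sharp threshold and that OGM-$q$ lies on it. For $\tau\le2/3$, the best quadratic rate is $\rho_q-\frac2\pi\sqrt{1-3\tau/2}\,(2q)^{3/4}+o(q^{3/4})$. For $\tau>2/3$, every fixed-step method loses the leading constant $\sqrt2$. In that range we give explicit methods that connect OGM-$q$ to the triple momentum method.

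## 1 Introduction

Momentum methods are often tuned on quadratics, because the quadratic rate governs convergence near a minimizer at which the cost is twice differentiable. Such tuning can destroy global guarantees. The heavy-ball method [2] has the best quadratic rate, about $1-2\sqrt q$, but can cycle on other strongly convex functions [3, 4]. The triple momentum method (TMM) [5] has the best global rate, $1-\sqrt q$ [6], but is no faster on quadratics.

Kim and Fessler [1, Sec. 3.3] found an intermediate method, OGM-$q$. Its quadratic rate $\rho_q=1-\sqrt{2q}+O(q)$ is optimal within a two-parameter family. Park, Park and Ryu [8] analyzed a closely related method globally, with a rate of about $\rho_q^{1/2}$. The fastest quadratic rate that we know of for a globally convergent fixed-step method is that of C2M, due to Van Scoy and Lessard [7]. It is also $1-\sqrt{2q}+O(q)$, and no global rate is given for it.

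For Nesterov's method, Gannot [9] and Pokutta and Stellato [10] showed that the global exponent is asymptotically two thirds of the quadratic one. Pasechnyuk-Vilensky and Takáč [11] bounded the pair of rates for constant-coefficient families of bounded memory that tend to a second-order flow. These results do not cover higher-order dynamics, growing memory or time-varying coefficients.

This paper extends the optimization in [1] to all fixed-step methods, with the global rate as a constraint. We determine the threshold up to which a global guarantee is compatible with the constant $\sqrt2$ of OGM-$q$. Below this threshold, we construct methods that are faster on quadratics than OGM-$q$ and C2M for small $q$, and we prove a matching lower bound.

Sec. 2 states the problem and the main result. Sec. 3 constructs the methods. Sec. 4 analyzes general fixed-step methods, Sec. 5 deduces the lower bounds, and Sec. 6 concludes.

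## 2 Problem and Methods

### 2.1 Smooth and Strongly Convex Problem

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. Put $q=\mu/L\in(0,1)$, and write $x_*$ for the minimizer. For each horizon $N$, a *fixed-step method* computes

$$x_{k+1}=x_k-\frac1L\sum_{j=0}^kh_{k,j}\nabla f(x_j),\qquad 0\le k<N,$$

with real coefficients that may depend on $N$ and $q$.

Let $\mathcal W_N$ be the supremum of $\|x_N-x_*\|/\|x_0-x_*\|$ over $f\in\mathcal F_{\mu,L}$ and $x_0\ne x_*$. Let $\mathcal Q_N$ be the same supremum over quadratic $f$. The *global rate* is $\limsup\mathcal W_N^{1/N}$, and the *quadratic rate* is $\limsup\mathcal Q_N^{1/N}$.

### 2.2 Review of OGM-$q$ and Main Result

Starting from $y_0=x_0$, OGM-$q$ [1] iterates

$$y_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\frac{\rho_q^2}{1-q}(y_{k+1}-y_k)+\rho_q(y_{k+1}-x_k).$$

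Its quadratic rate $\rho_q=\frac12\big(2+q-\sqrt{q^2+8q}\big)$ solves $(1-\rho_q)^2=q(1+\rho_q)$.

Define $\rho^\star(q,\tau)$ as the infimum of the quadratic rates of all fixed-step methods with global rate at most $\rho_q^\tau$. By [6], no such method exists when $\tau>1/\sqrt2$ and $q$ is small.

**Theorem 2.1.** *Fix $\tau$ and let $q\to0$.*

*(a) If $0\le\tau\le2/3$, then*

$$\rho^\star(q,\tau)=\rho_q-\frac2\pi\sqrt{1-\tfrac32\tau}\;(2q)^{3/4}+o(q^{3/4}).$$

*(b) If $2/3<\tau<1/\sqrt2$, then*

$$\frac{1+\sqrt{1-2\tau^2}}{\sqrt2\,\tau}\le\liminf\frac{1-\rho^\star(q,\tau)}{\sqrt q}\le\limsup\frac{1-\rho^\star(q,\tau)}{\sqrt q}<\sqrt2 .$$

*The upper bounds on $\rho^\star$ are achieved with constant coefficients and finite memory. For $\tau=2/3$, OGM-$q$ achieves the bound.*

Table 1 compares the resulting methods with earlier ones.

**Table 1.** Quadratic rate $1-b\sqrt q$ and global rate $1-a\sqrt q$, as $q\to0$.

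| Method | $b$ | $a$ |
|---|---|---|
| Heavy ball [2, 3] | $2$ | may not converge |
| Nesterov [9, 10] | $1$ | $2/3$ |
| TMM [5] | $1$ | $1$ |
| C2M [7] | $\sqrt2+O(q^{1/2})$ | converges |
| OGM-$q$ ([1] and Sec. 3.2) | $\sqrt2+O(q^{1/2})$ | $2\sqrt2/3$ |
| Sec. 3.2 | any value in $(1,\sqrt2)$ | $2b/(1+b^2)$ |
| Sec. 3.3 | $\sqrt2+\Theta(q^{1/4})$ | any value below $2\sqrt2/3$ |

### 2.3 Normalization

Take $x_*=0$ and $f(0)=0$. Then $\tilde f=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$ ranges over the convex $1$-smooth functions with minimum $\tilde f(0)=0$. Put

$$g_k=\nabla\tilde f(x_k),\qquad u_k=x_k-g_k,\qquad\text{so that}\quad \nabla f(x_k)/L=qu_k+g_k.$$

Each $x_k$ is a fixed real linear combination of $x_0,g_0,\dots,g_{k-1}$. Substituting $g_j=\lambda x_j$ gives $x_k=p_k(\lambda)x_0$ for a polynomial $p_k$. With $\xi=\operatorname{artanh}\sqrt q$,

$$\mathcal Q_N=\max_{0\le\lambda\le1}|p_N(\lambda)|,\qquad p_k(-\sinh^2\xi)=1. \tag{1}$$

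The second identity holds because $qu_k+g_k=0$ at $\lambda=-q/(1-q)$. We write $\theta=1-\frac32\tau$ throughout.

## 3 Design of Methods with Constant Coefficients

### 3.1 A Criterion for Both Rates

Let $H=H_1/H_0$, where $H_0,H_1$ are real polynomials with $H_0(0)=H_1(0)=1$, and suppose $H(1)=1/q$. With $t$ acting as the delay $x_k\mapsto x_{k-1}$, consider

$$(H_0-qH_1)(t)\,x_k+\tfrac1L(H_1-H_0)(t)\,\nabla f(x_k)=0 . \tag{2}$$

This defines a fixed-step method, since the first polynomial vanishes at $1$ and the second at $0$. The finitely many starting iterates may come from any fixed steps. If $H(1)>1/q$, we use (2) for the larger class with $\mu=L/H(1)$. OGM-$q$ is the case $H=(1+\rho_qt)/(1-\rho_qt)^2$.

The next lemma combines two known tools: the gain-margin description of quadratic rates [12], and the weighted off-by-one Zames–Falb inequality [3, 13].

**Lemma 3.1.** *Let $0<\rho<r<1$ and $H(1)\ge1/q$. Suppose that*

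1. *$H_0(t)\ne0$ and $H(t)\notin(-\infty,0]$ for $|t|<1/\rho$;*
2. *$\operatorname{Re}[(1-r^2t)H(t)]>0$ for $|t|=1/r$.*

*Then the quadratic rate is at most $\rho$, and $\mathcal W_N=O(r^N)$.*

*Proof.* We may assume $H(1)=1/q$. For the formal series $u=\sum u_kt^k$ and $g=\sum g_kt^k$, equation (2) gives $H_0u+H_1g=e$. Here $e$ is a polynomial of bounded degree with coefficients $O(\|x_0\|)$.

If $g_k=\lambda x_k$ with $\lambda\in[0,1]$, then $\sum x_kt^k=e/((1-\lambda)H_0+\lambda H_1)$. The denominator has no zero in $|t|<1/\rho$. Cauchy's estimate and compactness in $\lambda$ give the quadratic rate.

For general $f$, put $\psi_k=\tilde f(x_k)-\frac12\|g_k\|^2$. The standard inequality for convex $1$-smooth functions reads $\psi_j\ge\psi_i+\langle g_i,u_j-u_i\rangle$, where either index may denote the minimizer. Hence $\psi_k\ge0$ and, with $u_{-1}=0$ and $\psi_{-1}=0$,

$$\sum_{k=0}^nr^{-2k}\langle g_k,u_k-r^2u_{k-1}\rangle\ge\sum_{k=0}^nr^{-2k}(\psi_k-r^2\psi_{k-1})\ge0 .$$

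Substitute $u=e/H_0-Hg$, with $g$ truncated after index $n$. Let $G^2=\sum_{k\le n}r^{-2k}\|g_k\|^2$. Parseval's identity on $|t|=1/r$ gives $cG^2\le O(\|x_0\|)G$, with constants independent of $n$ and $f$, and $c>0$. So $g$, and therefore $u$, has weighted norm $O(\|x_0\|)$. ∎

By linearization [17, Thm. 10.1.4], these methods also satisfy $\limsup\|x_k-x_*\|^{1/k}\le\rho$ for every $f\in\mathcal F_{\mu,L}$ that is twice differentiable at $x_*$.

Our functions $H$ have no zeros or poles in $|t|<1/\rho$. There $\arg H$ is bounded and harmonic, with $\arg H(0)=0$. Condition 1 therefore holds if $|\arg H|\le\pi$ at all but finitely many boundary points. By symmetry, we only check angles $0<\omega<\pi$.

For such an angle, put $\varphi(s)=-\arg(1-se^{i\omega})$ for $0<s\le1$. Then

$$\varphi>0,\qquad\varphi(1)=\frac{\pi-\omega}2,\qquad\frac{d\varphi}{d\log s}=\frac{\sin\omega}{s+s^{-1}-2\cos\omega}.$$

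Thus $\varphi$ is increasing and convex in $\log s$. Also, $0<\arg(1+se^{i\omega})<\omega/2$ for $s<1$.

### 3.2 Methods Between OGM-$q$ and TMM

**Proposition 3.2.** *Let $0<r^{3/2}\le\rho<r<1$ and*

$$H(t)=\frac{(1+\rho t)(1-\rho^2t/r)}{(1-\rho t)^2(1-r^2t)} .$$

*If $H(1)\ge1/q$, the method has quadratic rate at most $\rho$ and global rate at most $r$. In particular, OGM-$q$ has global rate at most $\rho_q^{2/3}$ for every $q$.*

*Proof.* Put $\varrho=\rho/r$, so that $r^2/\rho\le\varrho<1$. At $t=e^{i\omega}/\rho$,

$$\arg H=\omega/2+2\varphi(1)-\varphi(\varrho)+\varphi(r^2/\rho)\in[0,\pi].$$

At $t=e^{i\omega}/r$, convexity gives

$$0<\arg[(1-r^2t)H]=\arg(1+\varrho e^{i\omega})+2\varphi(\varrho)-\varphi(\varrho^2)<\omega/2+\varphi(1)=\pi/2 .$$

The values at $t=\pm1/r$ are positive, so Lemma 3.1 applies. For $\rho=\rho_q=r^{3/2}$, two factors cancel and leave OGM-$q$. ∎

These methods store three past iterates and gradients, and the limit $r=\rho$ is TMM. If $r=1-a\sqrt q+O(q)$ and $\rho=1-b\sqrt q$, then $qH(1)\to(2b-a)/(ab^2)$. This limit exceeds $1$ when $a<2b/(1+b^2)$.

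For $2/3<\tau<1/\sqrt2$, take $a=\sqrt2\tau$ and any $b$ with $1<b<(1+\sqrt{1-a^2})/a$. Then $a<b<3a/2$, so Proposition 3.2 applies for small $q$. This proves the first inequality of Theorem 2.1(b).

For comparison, consider the second-order flows $\ddot x+(b+2/b)\dot x+2\nabla f(x)/\mu=0$, which also join TMM to OGM-$q$. For them the bound of [11] is $a\le(b+2/b)/3$. Our value $2b/(1+b^2)$ is strictly larger for $1<b<\sqrt2$.

### 3.3 Methods Faster than OGM-$q$

If $\rho<r^{3/2}$, the function $(1+\rho t)/(1-\rho t)^2$ has spare phase in both conditions of Lemma 3.1. We convert this phase into a larger $H(1)$, as in Bode's gain–phase relation. Put $m=\rho r^{-3/2}<1$ and

$$\chi(\omega)=\min\{\omega/2,\ 2\varphi(1)-2\varphi(m)\},\qquad\Xi(z)=\frac2\pi\int_0^\pi\frac{z\sin\omega\ \chi(\omega)}{1-2z\cos\omega+z^2}\,d\omega .$$

**Proposition 3.3.** *Let $0<\rho<r^{3/2}<1$. If $(1+\rho)e^{\Xi(\rho)}/(1-\rho)^2>1/q$, then some method (2) has quadratic rate at most $\rho$ and global rate at most $r$.*

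*Proof.* In the unit disc, $\operatorname{Im}\Xi$ is the Poisson integral of the odd extension of $\chi$. The maximum principle in the upper half-disc gives

$$0\le\operatorname{Im}\Xi(se^{i\omega})\le\min\{\omega/2,\ 2\varphi(s)-2\varphi(ms)\}.$$

Choose $s<1$ so close to $1$ that

$$H(t)=\frac{1+\rho t}{(1-\rho t)^2}\exp\big(s\,\Xi(s\rho t)\big)$$

has $H(1)>1/q$. At $t=e^{i\omega}/\rho$, its phase lies in $[\pi-\omega/2,\ \pi-(1-s)\omega/2]$.

Next take $t=e^{i\omega}/r$, and put $\varrho=\rho/r=m\sqrt r$. By convexity, the phase of the exponential factor is at most $2\varphi(\sqrt r)-2\varphi(\varrho)$. Hence

$$-\pi/2<-\varphi(r)<\arg[(1-r^2t)H]<\omega/2+2\varphi(\sqrt r)-\varphi(r)\le\pi/2 .$$

The values at $t=\pm1/r$ are again positive.

Finally, replace the exponential by a Taylor polynomial of high degree. The logarithms converge uniformly, with their derivatives, on $|t|\le1/\rho$, and they are real on the real axis. So the phase error at $e^{i\omega}/\rho$ is $o(1)\,\omega$. All hypotheses of Lemma 3.1 therefore persist. ∎

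Now fix $0<\tau<2/3$. Take $r=\rho_q^\tau$ and $\rho=e^{-\delta}$, where $\delta=\sqrt{2q}+c(2q)^{3/4}$. Then $m=e^{-(\theta+o(1))\delta}$, and

$$2\varphi(1)-2\varphi(m)=2\arctan\Big(\frac{1-m}{1+m}\cot\frac\omega2\Big)\le\frac{2\delta}\omega .$$

The kernel multiplying $\chi$ in the integral for $\Xi(\rho)$ is at most $1/\omega$. Substituting $\omega=\sqrt\delta\,y$ and using dominated convergence,

$$\frac{\Xi(\rho)}{\sqrt\delta}\to\frac2\pi\int_0^\infty\min\Big\{\frac12,\frac{2\theta}{y^2}\Big\}\,dy=\frac4\pi\sqrt\theta .$$

Also $q(1+\rho)/(1-\rho)^2=1-(2c+o(1))\sqrt\delta$. So Proposition 3.3 applies for small $q$ whenever $c<\frac2\pi\sqrt\theta$.

This proves the upper bound on $\rho^\star$ in Theorem 2.1(a). The endpoint $\tau=0$ follows by monotonicity in $\tau$, and $\tau=2/3$ follows from Proposition 3.2.

## 4 Analysis of General Fixed-Step Methods

This section bounds $p_N$ outside $[0,1]$ in terms of $\mathcal W_N$. The factor $3/2$ below is the source of the threshold $2/3$.

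**Proposition 4.1.** *For every $\vartheta<\pi/2$ and $\nu>0$ there is $\epsilon_0>0$ with the following property. If $|\arg\zeta|\le\vartheta$ and $\sqrt q/\epsilon_0\le|\zeta|\le\epsilon_0$, then every fixed-step method satisfies, for every $N$,*

$$\log|p_N(-\sinh^2\zeta)|\le\tfrac32\log\mathcal W_N+N\Big[\operatorname{Re}\big(\sqrt2\zeta+\tfrac12\zeta^2\big)+\nu\big(|\zeta|^2+\sqrt q\big)\Big]+1 .$$

We represent a proof of the global guarantee by a weighted graph, derive a first growth bound from it, and then identify two unavoidable losses in that bound.

### 4.1 Certificates of the Global Rate

Fix $W>\mathcal W_N$. Let $V_k=\{*,0,\dots,k-1\}$ and $u_*=g_*=0$. A *circulation* assigns nonnegative weights to directed edges between distinct vertices, with equal inflow and outflow at each vertex. The next lemma is a form of performance estimation duality [14, 15].

**Lemma 4.2.** *There is a circulation $w^N$ on $V_N$ such that, for all complex scalars $x_0,g_0,\dots,g_{N-1}$,*

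$$|x_N|^2\le W^2|x_0|^2-\operatorname{Re}\sum_{i,j} w^N_{ij}\,\bar g_i(u_i-u_j).$$

*Proof.* Maximize $\|x_N\|^2$ over Gram matrices of $x_0,g_0,\dots,g_{N-1}$. Impose $\|x_0\|^2\le1$, and $\sum_{(i,j)}\langle g_i,u_i-u_j\rangle\ge0$ along every simple cycle in $V_N$.

Feasible pairs $(u_i,g_i)$ are cyclically monotone, so they lie in the subdifferential of a closed proper convex function [16, Thm. 24.8]. Its Moreau envelope is convex and $1$-smooth, with gradient $g_i$ at $u_i+g_i$. The maximum is therefore at most $\mathcal W_N^2$.

The dual semidefinite program is strictly feasible. Indeed, the cycle through $*$ and $k$ contributes $g_k^2-g_kx_k$, where $x_k$ involves only earlier variables. We can weight these cycles successively more heavily for $k=N-1,\dots,0$, and then take a large multiplier for $x_0^2$.

So there is no duality gap. The cycle multipliers of a nearly optimal dual point sum to $w^N$. The inequality extends from real to complex scalars. ∎

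We now eliminate vertices in reverse order, as in state reduction for Markov chains [18]. Given $w^{k+1}$, let $d_k$ be the flow through $k$. Define probability vectors $a^k,b^k$ on $V_k$, and weights $w^k$, by

$$w^{k+1}_{ik}=d_ka^k_i,\qquad w^{k+1}_{kj}=d_kb^k_j,\qquad w^k_{ij}=w^{k+1}_{ij}+d_ka^k_ib^k_j\quad(i\ne j). \tag{3}$$

If $d_k=0$, take both vectors to be the point mass at $*$. Each $w^k$ is a circulation.

Put $v_k=W^2|x_0|^2-\operatorname{Re}\sum w^k_{ij}\bar g_i(u_i-u_j)$. Expanding (3) gives

$$v_{k+1}=v_k-d_k\operatorname{Re}\big(\overline{\hat g}\,\hat u\big),\qquad\hat g=g_k-\sum a_i^kg_i,\quad\hat u=u_k-\sum b_j^ku_j .$$

Neither $v_k$ nor $\hat g+\hat u$ depends on $g_k$, and we can choose $g_k$ to make $\hat g=\hat u$. Downward induction from $v_N\ge0$ therefore gives, for all values of the variables,

$$v_k\ge\tfrac14d_k|\hat g+\hat u|^2 . \tag{4}$$

### 4.2 Growth of a Complex Mode

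Fix $\zeta$ with $\sigma=\operatorname{Re}\zeta>0$. Put $S=\sinh\zeta$, $C=\cosh\zeta$ and $\lambda=-S^2$. Evaluate the forms above at $x_k=p_k:=p_k(\lambda)$ and $g_k=\lambda p_k$, with $p_*=0$.

Let $A_k,B_k$ be the means of $p$ under $a^k,b^k$, and let $\operatorname{Var}a^k,\operatorname{Var}b^k$ be the corresponding variances. Put

$$\alpha_k=p_k-A_k,\qquad\beta_k=p_k-B_k,\qquad\gamma_k=B_k-A_k .$$

The *energy* of an edge is $w_{ij}|p_i-p_j|^2$. Let $E_k$ be the total energy of $w^k$, and let $R_k$ be the energy of $w^{k+1}$ within $V_k$. By (3),

$$E_k=J_k+d_k|\gamma_k|^2,\qquad E_{k+1}=J_k+d_k(|\alpha_k|^2+|\beta_k|^2),$$

where

$$J_k=R_k+d_k(\operatorname{Var}a^k+\operatorname{Var}b^k).$$

Thus

$$E_{k+1}-E_k=2d_k\operatorname{Re}(\bar\alpha_k\beta_k),\qquad v_{k+1}-v_k=d_k\operatorname{Re}(\bar S^2C^2\bar\alpha_k\beta_k). \tag{5}$$

Define

$$\Phi_k=v_k+\tfrac12|SC|^2E_k,\qquad X=\tfrac12\sqrt{d_k}\,(\beta_k-S^2\gamma_k),\qquad Y=\sqrt{d_k/2}\;SC\gamma_k .$$

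Inequality (4) says $v_k\ge|X|^2$, so $\Phi_k\ge|X|^2+|Y|^2$. Moreover,

$$\sqrt{d_k}\,S\alpha_k=2SX+\sqrt2CY,\qquad\sqrt{d_k}\,C\beta_k=2CX+\sqrt2SY.$$

With $s=\bar SC+S\bar C=\sinh2\sigma$, equation (5) becomes

$$\Phi_{k+1}-\Phi_k=s\,d_k\operatorname{Re}(\overline{S\alpha_k}\,C\beta_k)=2s^2|X|^2+s^2|Y|^2+2\sqrt2\,s\sqrt{1+s^2}\operatorname{Re}(\bar XY).$$

This form has eigenvalues $\frac s2(3s\pm\sqrt{8+9s^2})$. Let $\Lambda$ be the positive one. Its eigenvector is $(\kappa,1)$, with $\kappa=1+O(\sigma)$.

We may assume $p_N\neq0$. Then every $\Phi_k$ is positive, and we define the *slack* $\eta_k\in[0,2]$ by

$$\Phi_{k+1}=(1+\Lambda-\Lambda\eta_k)\Phi_k .$$

Diagonalizing the form gives

$$\eta_k\Phi_k\ge(v_k-|X|^2)+\tfrac12|SC|^2J_k+\frac{|X-\kappa Y|^2}{1+\kappa^2}. \tag{6}$$

Since $\Phi_0=W^2$ and $\Phi_N\ge|p_N|^2$, expanding $\log(1+\Lambda)$ for small $\sigma$ yields

$$\log|p_N|\le\log W+N\big(\sqrt2\sigma+\sigma^2+O(\sigma^3)\big)-\frac{\Lambda}{2(1+\Lambda)}\sum_k\eta_k . \tag{7}$$

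### 4.3 Constraints from the Constant Mode

The same certificate can be evaluated at $\zeta=\xi$. By (1), all $p_k$ then equal $1$, so $\alpha_k=a_*^k$ and $\beta_k=b_*^k$. Mark these evaluations by a superscript $0$, and put $\hat q=q/(1-q)^2$.

By (5) and flow balance at $*$,

$$v_k^0=W^2+\tfrac12\hat qE_k^0=W^2+\hat q\sum_jw^k_{*j}.$$

Since $v_N^0\ge1$, the relative increments satisfy

$$\pi_k:=\frac{v^0_{k+1}}{v_k^0}-1=\frac{\hat q\,d_ka_*^kb_*^k}{v_k^0}\ge0,\qquad\sum_k\pi_k\ge2\log\frac1W . \tag{8}$$

Equation (3) gives $\hat q\,d_ka_*^k(1-b_*^k)\le v_k^0$, that is, $\hat q\,d_ka_*^k\le(1+\pi_k)v_k^0$. Inequality (4) gives

$$\sqrt{d_k}\,b_*^k\le2\sqrt{v_k^0}+\sinh^2\!\xi\,\sqrt{E^0_k}\le(2+\sqrt{2q})\sqrt{v_k^0}.$$

For $q\le1/2$ we obtain

$$d_k(b_*^k)^2\le9v_k^0,\qquad b_*^k\ge\frac{\pi_k}{1+\pi_k},\qquad\pi_k^2\le\frac{9\hat q^2d_k(a_*^k)^2}{v_k^0}\le9\hat q(1+\pi_k)a_*^k . \tag{9}$$

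In particular, $\pi_k\le4\sqrt q$ for small $q$.

### 4.4 Two Sources of Slack

Consider a sequence of instances, each consisting of $q$, a certificate, a point $\zeta$ and an interval $I$ of steps. Assume that

$$\epsilon:=|\zeta|\to0,\quad\sigma\asymp\epsilon,\quad\sqrt q=o(\epsilon),\quad|I|\asymp1/\epsilon,\quad\sum_{k\in I}\eta_k=o(1/\epsilon). \tag{10}$$

All estimates below are uniform over $I$, and sums over steps are restricted to $I$.

On $I$, the value $\Phi_k$ varies by a bounded factor. Rescale $x_0$ in the complex mode so that $e_k:=\Phi_k/\epsilon^2\asymp1$. Then

$$E_k,E_{k+1}=O(1),\qquad J_k=O(\eta_k),\qquad d_k|\beta_k|^2=O(\epsilon^2).$$

When $\eta_k=o(1)$, inequality (6) gives $|Y|^2\sim\Phi_k/2$ and $X/Y=1+O(\sqrt{\eta_k}+\epsilon)$. Hence

$$d_k|\gamma_k|^2=(1+o(1))e_k,\qquad\beta_k=\sqrt2\,\zeta\gamma_k\big(1+O(\sqrt{\eta_k}+\epsilon)\big). \tag{11}$$

Let $Z_l$ be the energy of the edges of $w^{l+1}$ that do not end at $l$. Then

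$$Z_l=R_l+d_l(|\beta_l|^2+\operatorname{Var}b^l)\le J_l+O(\epsilon^2)\le(2+o(1))e_l\eta_l+O(\epsilon^2). \tag{12}$$

So energy on such edges forces slack. We find it on two disjoint sets of edges.

#### 4.4.1 Case 1: Edges into the Minimizer

**Lemma 4.3.** *Assume (10) and fix $\nu>0$. There are numbers $\pi_k'\in\{0,\pi_k\}$ with $\sum(\pi_k-\pi_k')\le(\nu+o(1))\sqrt q\,|I|$ and the following property. For every $l\in I$ up to the last index with $\pi'_k>0$, the edges $(i,*)$ of $w^{l+1}$ have energy at least*

$$\sum_{k\le l}\pi_k'e_k-o(\sqrt q/\epsilon).$$

*Proof.* Call $k$ *good* if $\eta_k\le(\epsilon\sum_j\eta_j)^{1/2}$. Good steps satisfy (11), and only $o(1/\epsilon)$ steps are not good. Call $k$ *active* if it is good and $\pi_k\ge\nu\sqrt q$. Put $\pi_k'=\pi_k$ at active steps and $\pi'_k=0$ elsewhere. The bound on $\sum(\pi_k-\pi_k')$ follows.

Assume there is an active step, and let $l_0$ be the last one. By (9), active steps satisfy $a_*^k\gtrsim1$ and $d_k\gtrsim v_k^0/q$.

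We first show that $a_*^k\gtrsim1$ at every good step $k\le l_0$. Let $F_k=\sum_jw^k_{*j}|p_j|^2$. By (3) and Minkowski's inequality,

$$\sqrt{F_{k+1}}\le\sqrt{F_k}+\sqrt{d_ka_*^k}\,|\beta_k|\le\sqrt{F_k}+O(\epsilon)\sqrt{a_*^k}.$$

Also $F_k=d_ka_*^k|A_k+\gamma_k|^2+O(J_k)$ and $d_ka_*^k|A_k|^2\le J_k$. So at good steps,

$$\sqrt{F_k}=\sqrt{a_*^ke_k}+o(1).$$

Thus $\sqrt{F_k}$ increases by at most $O(\epsilon)\sqrt{F_k}+o(\epsilon)$ at good steps, and by $O(\epsilon)$ at the others. Iterating gives $\sqrt{F_{l_0}}\le O(\sqrt{F_k})+o(1)$ for $k\le l_0$. Since $F_{l_0}\gtrsim1$, the claim follows. Consequently, at good steps $k\le l_0$,

$$d_k\sum_ia_i^k|p_i|^2\le J_k+J_k/a_*^k=o(1). \tag{13}$$

At active steps we now have $d_k|p_k|^2=(1+o(1))e_k$, and so $|p_k|^2=O(q/v_k^0)$. Let $M$ be the largest $|p_k|$ over active steps. On $I$, the value $v_k^0$ varies by a factor $1+o(1)$. Hence (9) gives

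$$M\sqrt{d_k}\,b_*^k=O(\sqrt q)\qquad(k\in I). \tag{14}$$

Put $\psi(p)=\min\{|p|^2,M^2\}$. The sum $K_k=\sum_iw^k_{i*}\psi(p_i)$ is nonnegative and is at most the energy of the edges into $*$. By (3),

$$K_{k+1}-K_k=d_kb_*^k\Big(\psi(p_k)-\sum_ia_i^k\psi(p_i)\Big).$$

The function $\psi$ is $2M$-Lipschitz, and $d_k\sum_ia_i^k|p_k-p_i|^2\le E_{k+1}=O(1)$. By (14), every increment is therefore $O(\sqrt q)$.

At good steps $k\le l_0$, the subtracted term is $o(\sqrt q)$, by $\psi(p)\le M|p|$, (13) and (14). At active steps, the first term is at least $\pi_ke_k-o(\sqrt q)$, by (9). Summing the increments proves the lemma. ∎

#### 4.4.2 Case 2: Edges Between Consecutive Iterates

**Lemma 4.4.** *Assume (10) and $\sum\eta_k=O(1)$. For every $l\in I$, the edges $(k,k-1)$ of $w^{l+1}$ have energy at least*

$$\sum_{k\le l}2\epsilon^2e_k-o(\epsilon).$$

*Proof.* We use a consequence of the Cauchy–Schwarz inequality: removing mass $\phi\le1/2$ from a probability vector and renormalizing moves its mean by at most $2\sqrt{\phi\operatorname{Var}}$.

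*Step 1: the means move slowly.* Suppose $k-1,k\in I$ and $h_k:=\eta_{k-1}+\eta_k+\epsilon=o(1)$. By (3), Jensen's inequality and (12),

$$d_k\sum_{j\ne k-1}b_j^k|p_j-A_k|^2\le Z_{k-1}=O(h_k).$$

Together with $d_k\operatorname{Var}b^k\le J_k$, this gives

$$d_k\sum_{j\ne k-1}b_j^k\big(|\gamma_k|^2+|p_j-B_k|^2\big)=O(h_k). \tag{15}$$

Hence $b^k_{k-1}=1-O(h_k)$, and

$$|p_{k-1}-B_k|=O\big(\sqrt{h_k\operatorname{Var}b^k}\big)=O(h_k|\gamma_k|). \tag{16}$$

Chebyshev's inequality now gives $a^k_{k-1}=O(h_k)$. Let $a'$ be $a^k$ conditioned on $i\ne k-1$. By (3),

$$d_{k-1}a_i^{k-1}=d_kb^k_{k-1}a_i^k+w^{k+1}_{i,k-1}\qquad(i\in V_{k-1}).$$

So $a'$ also arises from $a^{k-1}$, by removing the mass $\phi=\sum_iw^{k+1}_{i,k-1}/d_{k-1}$. The triangle inequality gives $\phi\,d_{k-1}|\alpha_{k-1}|^2\le2R_k+2J_{k-1}$, so $\phi=O(h_k)$. Comparing both $a^k$ and $a^{k-1}$ with $a'$, and using (11) and (16), we obtain

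$$|A_k-A_{k-1}|+|B_k-B_{k-1}|=O(h_k)(|\gamma_k|+|\gamma_{k-1}|). \tag{17}$$

*Step 2: a partition.* Put $\Delta=\epsilon^{1/8}$. Greedily partition $I$ into $O(1/\Delta)$ intervals $P$, each of which is a singleton or satisfies $\sum_P(\eta_k+\epsilon)\le\Delta$. Let $A_P,\gamma_P$ be the values at the first index of $P$. If $P$ is not a singleton, (17) and (11) give, for $k\in P$,

$$A_k=A_P+O(\Delta|\gamma_P|),\qquad B_k,\ p_k=A_P+\gamma_P+O(\Delta|\gamma_P|),\qquad d_k|\gamma_P|^2\asymp1. \tag{18}$$

In every interval, including singletons, $|A_l-A_P|\le|\gamma_l|$ for $l\in P$. Hence

$$|z-A_P|\le2|z-A_l|+|z-B_l|\qquad(z\in\mathbb C,\ l\in P). \tag{19}$$

*Step 3: the points $p_k$ move almost linearly.* Let $P$ be an interval that is not a singleton. Consider the edges $(k,j)$ with $k\in P$ and $j\in V_k$. In $w^{k+1}$, those leaving $k$ have energy at least $d_k\operatorname{Var}b^k$.

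A later step $l\in P$ removes weight $d_la_k^lb_j^l$ from such an edge, and here $j\ne l-1$. By (18) and Chebyshev's inequality, $\sum_{k\in P,\,k<l}a_k^l=O(h_l)$. By (15) and (18), step $l$ therefore removes total energy $O(h_l^2)$ from these edges. Thus

$$\sum_{k\in P,\ k<l}d_k\operatorname{Var}b^k\le R_l+O(\Delta^2).$$

Take the last $l\in P$ with $\eta_l\le\Delta^2$, so that the right side is $O(\Delta^2)$. Let $P^\circ$ consist of the indices strictly between $\min P$ and $l$. If no such $l$ exists, or if $P$ is a singleton, let $P^\circ$ be empty. This discards $O(\Delta^{-2})$ indices of $I$ in total.

For $k\in P^\circ$, write

$$p_k-p_{k-1}=\beta_k+(B_k-p_{k-1})=\sqrt2\,\zeta\gamma_P(1+c_k).$$

By (11), (16), the Cauchy–Schwarz inequality and $|P|\le\Delta/\epsilon$,

$$\sum_{k\in P^\circ}|c_k|=O(\Delta^{3/2}/\epsilon). \tag{20}$$

*Step 4: few points are near any $A_{P'}$.* Call $k\in P^\circ$ *close* if $|p_{k-1}-A_{P'}|\le\Delta^3|\gamma_P|$ for some interval $P'$. Put $T(z)=\operatorname{Re}\big(z/(\sqrt2\zeta\gamma_P)\big)$.

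Let $G$ be a primitive of the indicator of the set of real numbers within $1+\Delta^3/\epsilon$ of some $T(A_{P'})$. It is nondecreasing and $1$-Lipschitz, with total increase $O(\Delta^2/\epsilon)$. Moreover,

$$G(T(p_k))-G(T(p_{k-1}))\ge\mathbf 1_{\{k\text{ close}\}}-|c_k| .$$

Summing and using (20) shows that $P^\circ$ contains $O(\Delta^{3/2}/\epsilon)$ close indices. Discard these, and those with $|c_k|>\Delta^{1/4}$. The remaining set $I'$ omits only $o(1/\epsilon)$ indices of $I$.

*Step 5: the remaining edges survive.* For $k\in I'$, the edge $(k,k-1)$ has weight $(1-o(1))d_k$ in $w^{k+1}$, and

$$d_k|p_k-p_{k-1}|^2=(2+o(1))\epsilon^2e_k .$$

Since $k$ is not close and $|p_k-p_{k-1}|=O(\epsilon|\gamma_P|)$, inequality (19) gives, for every $l\in I$,

$$|p_k-A_l|^2+|p_{k-1}-B_l|^2\gtrsim\Delta^6/d_k.$$

The variance terms in $J_l$ therefore imply

$$J_l\gtrsim\Delta^6\sum_{k\in I',\ k<l}\frac{d_la_k^lb_{k-1}^l}{d_k}.$$

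The numerator is the weight that step $l$ removes from $(k,k-1)$. As $\sum J_l=O(1)$, all steps of $I$ together remove energy $O(\epsilon^2\Delta^{-6})=o(\epsilon)$ from these edges. The discarded indices contribute $o(\epsilon)$ to the claimed sum. ∎

### 4.5 Proof of Proposition 4.1

Put $\epsilon=|\zeta|$ and $n=\lceil8/(\nu\Lambda)\rceil$. We claim that, for small enough $\epsilon_0$, every interval $I$ of $n$ steps satisfies

$$\frac\Lambda{1+\Lambda}\sum_{k\in I}\eta_k\ge\sum_{k\in I}\Big(\epsilon^2+\frac{\pi_k}2\Big)-\nu n(\epsilon^2+\sqrt q). \tag{21}$$

Otherwise there is a sequence of counterexamples with $\epsilon_0\to0$. They have $\sum\eta_k=O(1+\sqrt q/\epsilon^2)$, so (10) holds.

Pass to a subsequence on which either $\sqrt q=O(\epsilon^2)$ or $\epsilon^2=o(\sqrt q)$. In the first case, Lemma 4.4 applies. In the second, its conclusion holds trivially with error $O(\epsilon)=o(\sqrt q/\epsilon)$.

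Combine this with Lemma 4.3, (12) and $e_k/e_l\ge(1+\Lambda)^{k-l}$. With $l_0$ the last active index, if there is one, we get

$$\eta_l\ge\sum_{k\in I,\ k\le l}(1+\Lambda)^{k-l}\Big(\epsilon^2+\frac{\pi_k'}2\mathbf 1_{\{l\le l_0\}}\Big)-o\Big(\frac{\epsilon^2+\sqrt q}\epsilon\Big).$$

Sum over $l$ and multiply by $\Lambda/(1+\Lambda)$. Truncating the geometric series costs at most $(\epsilon^2+2\sqrt q)/\Lambda\le\frac\nu4n(\epsilon^2+\sqrt q)$. Replacing $\pi'_k$ by $\pi_k$ costs at most $(\frac\nu2+o(1))n\sqrt q$. So (21) holds eventually, a contradiction.

Now divide the $N$ steps into intervals of length $n$. For small $\epsilon_0$, the incomplete last interval has $\sum(\epsilon^2+\pi_k/2)\le2$. Insert (21) and (8) into (7). The $\pi_k$ contribute an additional $\frac12\log W$, and

$$\sqrt2\sigma+\sigma^2-\tfrac12\epsilon^2=\operatorname{Re}\big(\sqrt2\zeta+\tfrac12\zeta^2\big).$$

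The term $O(\sigma^3)$ is absorbed for small $\epsilon_0$. Letting $W\downarrow\mathcal W_N$ completes the proof. ∎

## 5 Lower Bounds on the Quadratic Rate

This section completes the proof of Theorem 2.1 by a maximum-principle argument of Bernstein–Walsh type.

Suppose that, along a sequence $q\to0$, there are methods with global rate at most $\rho_q^\tau$ and quadratic rate below $e^{-\delta}$, where $\delta\sim\sqrt{2q}$. For each $q$, choose $N\ge1/q$ such that

$$\mathcal Q_N\le e^{-\delta N},\qquad N^{-1}\log\mathcal W_N\le-\tau\sqrt{2q}+O(q).$$

The function

$$h(\zeta)=N^{-1}\log|p_N(-\sinh^2\zeta)|+\delta-\operatorname{Re}\big(\sqrt2\zeta+\tfrac12\zeta^2\big)$$

is subharmonic. By (1),

$$h(iy)\le y^2/2\quad(y\in\mathbb R),\qquad h(\xi)=\delta-\sqrt{2q}+O(q). \tag{22}$$

### 5.1 Case 1: Beyond the Threshold

Let $\tau>2/3$, so that $\theta<0$. If the last inequality of Theorem 2.1(b) fails, a sequence as above exists. Put $\tilde h(z)=h(\xi z)/\delta$. Then $\tilde h(1)\to0$.

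Consider the right half-disc of a fixed radius $R\ge2$. By (22) and (7), we have $\tilde h\le o(1)$ on its diameter and $\tilde h\le1+o(1)$ on its arc. Given $\vartheta<\pi/2$, Proposition 4.1 allows us to choose $R$ so that, for small $q$, we also have $\tilde h\le\theta/2$ on the part of the arc where $|\arg z|\le\vartheta$.

By reflection of the Poisson kernel, harmonic measure from $1$ has angular density comparable to $\cos(\arg z)/R$ on the arc, with absolute constants. Choose $\vartheta$ close enough to $\pi/2$ that the negative part of the boundary bound dominates, and then choose $R$. This gives $\limsup\tilde h(1)<0$, a contradiction. Theorem 2.1(b) follows. ∎

### 5.2 Case 2: Up to the Threshold

Let $\tau<2/3$ and $\delta=\sqrt{2q}+c(2q)^{3/4}$. We must show that $c\le\frac2\pi\sqrt\theta$. This time put $\tilde h(z)=h(\sqrt\delta\,z)/\delta$.

Apply the three-lines theorem to $p_N(-\sinh^2\zeta)$ on $0\le\operatorname{Re}\zeta\le\sqrt\delta$, using (1) and (7) on the two sides. For small $q$, it gives

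$$\tilde h(z)\le3\operatorname{Re}z+\tfrac12(\operatorname{Im}z)^2\qquad(0\le\operatorname{Re}z\le1). \tag{23}$$

Proposition 4.1 gives $\tilde h\le\theta+o(1)$, uniformly on compact subsets of the open right half-plane.

Let $U$ be the Poisson extension of $\min\{y^2/2,\theta\}$ to that half-plane. It is uniformly continuous and tends to $\theta$ at infinity. Given $\nu>0$, choose $t>0$ small and $R$ large. For small $q$, the two bounds on $\tilde h$ imply $\tilde h\le U+\nu$ on the boundary of $\{\operatorname{Re}z>t,\ |z|<R\}$, and hence inside. By (23), the same inequality holds where $0\le\operatorname{Re}z\le t$ and $|z|\le\sqrt\theta$.

Thus $\tilde h-U\le o(1)$ on the right half-disc of radius $\sqrt\theta$. By (22), $\tilde h-U\le0$ on its diameter. The harmonic measure of its arc from a small $z>0$ is $O(z)$. At $z=\xi/\sqrt\delta\to0$, we therefore obtain

$$\frac{\tilde h(z)}z\le\frac1\pi\int_{-\infty}^\infty\frac{\min\{y^2/2,\theta\}}{y^2}\,dy+o(1)=\frac2\pi\sqrt{2\theta}+o(1).$$

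By (22), the left side tends to $\sqrt2\,c$. This proves the required bound. The endpoint $\tau=2/3$ follows by monotonicity in $\tau$, which completes the proof of Theorem 2.1. ∎

## 6 Conclusions

We extended the coefficient optimization behind OGM-$q$ to all fixed-step methods with a prescribed global rate. OGM-$q$ has global rate $\rho_q^{2/3+o(1)}$, and no fixed-step method with the same leading quadratic constant has a better global exponent. Relaxing the global exponent to $\tau<2/3$ improves the best quadratic rate by $\frac2\pi\sqrt{1-3\tau/2}\,(2q)^{3/4}$, to leading order.

For $2/3<\tau<1/\sqrt2$, we proved a strict loss in the leading constant and gave explicit methods, but we did not determine the optimal constant. That value, and the memory needed in Proposition 3.3, remain open.

## References

1. D. Kim, J. A. Fessler. Adaptive restart of the optimized gradient method for convex optimization. arXiv:1703.04641.
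2. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4 (1964).
3. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).
4. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
5. B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.* 2 (2018).
6. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68 (2022).
7. B. Van Scoy, L. Lessard. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168.
8. C. Park, J. Park, E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.* 88 (2023).
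9. O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.* 194 (2022).
10. S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.
11. D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
12. W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
13. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6 (1968).
14. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145 (2014).
15. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
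16. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
17. J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
18. W. K. Grassmann, M. I. Taksar, D. P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Oper. Res.* 33 (1985).
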